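# Successive Convexification with Continuous-Time State Constraints in $O(\varepsilon^{-2})$ Simulations on Every Grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Path constraints in trajectory optimization can be enforced by integrating a penalty in one auxiliary state. This makes each gradient cheap, but the problem becomes stiff as the tolerance shrinks. We show that, for state constraints, the stiffness need not worsen the convergence rate. For nonconvex problems with bounded Lipschitz derivatives and a convex set of controls, we give a sequential convex programming method that reaches stationarity residual $\varepsilon$ and complementarity residual $O(\varepsilon\log(1/\varepsilon))$ for the sup-norm penalty problem in $O(\varepsilon^{-2})$ simulations. A simulation is one forward and one adjoint integration. The bound is independent of the control grid and the state dimension, and its leading term grows as the square root of the smaller of the numbers of inputs and constraints. Under a constraint qualification and with a sufficiently large fixed penalty weight, the returned trajectory satisfies the state constraints exactly at every instant. For a fixed number of constraints, no deterministic first-order method has a better dimension-free exponent. The proof shows that causality limits how fast the curvature of the integrated penalty can change.

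## 1 Introduction

A safety constraint must hold at every instant, whereas a numerical method can only handle finitely many quantities. Elango et al. [1] reconcile the two by integrating the squared constraint violation in an auxiliary state. They bound the integral by a small tolerance, penalize the nonconvex constraints exactly, and apply the prox-linear method, a sequential convex programming (SCP) algorithm. Their convex subproblems do not grow with the number of path constraints, and no mesh refinement is needed. Current software uses the same relaxation [2].

The cost of this approach rises quickly with accuracy. Consider minimizing $-z$ subject to $z-\tau\le0$ for $\tau\in[0,1]$. The integrated squared violation is $z^3/3$ for $z\in[0,1]$. If the tolerance permits a pointwise violation $\varepsilon$, the relaxed constraint has multiplier $\varepsilon^{-2}$, and the exact penalty weight must be at least that large. The iteration bound in [1] scales with this weight. It therefore becomes $O(\varepsilon^{-4})$ when stationarity $\varepsilon$ is also required. Without constraints, the optimal rate is $\Theta(\varepsilon^{-2})$ [3].

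Existing alternatives either use more information per iteration or have a worse rate.

- The prox-linear method applied to the largest violation takes $O(\varepsilon^{-2})$ iterations [4, 5]. Each iteration needs the gradient of every constraint at every instant and solves a semi-infinite convex program.
- Adaptive discretization replaces that program by a succession of finite ones; see [6]. It again works with individual constraint gradients.
- Smoothing [7] and nonconvex–concave minimax methods [8, 9] need only one aggregated gradient per iteration, that is, one adjoint integration. The best dimension-free rate of this kind known to us is $\varepsilon^{-5/2}$, up to logarithms.

We prove that one aggregated gradient per iteration suffices for the unconstrained rate $O(\varepsilon^{-2})$, uniformly over all control grids, when the path constraints involve only the state. The complementarity residual carries an extra logarithm. The method combines (i) a single auxiliary state, as in [1], but with an exponential integrand; (ii) convex subproblems that contain only the control constraints; and (iii) a proximal metric corrected by rank-two updates.

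The main difficulty is that the penalty has more stiff directions as $\varepsilon\to0$, and these directions move with the trajectory. Relearning them at every step would lose a power of $\varepsilon$. We show that a bounded number of corrections per step suffices on average. The reason is that a constraint at time $\tau$ depends only on earlier inputs. This yields an inequality (Lemma 9) that holds for every multiplier, however concentrated or irregular.

Several ingredients are borrowed. Exponential smoothing is classical [7], and the local stability of its Hessian is used in [10]. Determinant potentials for quasi-Newton methods go back to [11]; ours is the S-divergence [12]. Charging failed steps to an improving matrix model appears in [13, 14], and measuring matrix drift by leverage scores appears in [15]. The telescoping sum in Lemma 9 is the covariance balance of the Kalman filter. To our knowledge, the causal bound on the drift and the resulting complexity theorem are new.

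## 2 Problem Formulation

### 2.1 Notation

Vectors carry Euclidean norms, matrices carry operator norms, and controls carry the $L^2$ norm. The Frobenius (Hilbert–Schmidt) norm is $\|\cdot\|_{\rm F}$. For $W\succeq0$, let $\|d\|_W^2=\langle d,Wd\rangle$. The normal cone of a convex set $\mathcal Z$ at $z$ is $\mathcal N_{\mathcal Z}(z)$.

### 2.2 Optimal Control Problem

Let $V\subset L^2([0,1];\mathbb R^{n_u})$ be any finite-dimensional space of bounded functions, such as the zero- or first-order-hold controls on any grid. Let $\mathcal Z\subset V$ be nonempty, closed, and convex. Gradients with respect to $u$ are taken in $V$. We consider

$$
\begin{aligned}
\underset{u\in\mathcal Z}{\text{minimize}}\quad&J(u)=L(x(1))\\
\text{subject to}\quad&\dot x=f(x,u),\quad x(0)=x_{\rm i},\\
&g_i(x(\tau))\le0,\quad \tau\in[0,1],\ \ i=1,\dots,n_g,\\
&P(x(1))\le0,\quad Q(x(1))=0.
\end{aligned}\tag{1}
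$$

Here $P$ and $Q$ have $n_P$ and $n_Q$ components. Put $p=n_g+n_P+2n_Q\ge1$.

**Assumption 1.** The cost $J$ is bounded below on $\mathcal Z$, and there is $K\ge1$ such that:

(a) the function $f$ and the scalar functions $L,g_i,P_j,Q_l$ have first derivatives that are bounded by $K$ and $K$-Lipschitz;

(b) for every $u\in\mathcal Z$, the maps $\tau\mapsto g_i(x(\tau))$ and $\tau\mapsto\nabla g_i(x(\tau))$ are $K$-Lipschitz.

For twice continuously differentiable data with bounded controls and trajectories, this holds after a smooth cutoff. Running costs, time dependence, and free final time are put in the form (1) by the state augmentation and time-dilation of [1]. We assume nothing about the order of the constraints or their contact sets. Mixed state–control constraints fit (1) if the control is rate-limited and treated as a state; otherwise they are not covered.

### 2.3 Constraint Reformulation

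Fix a weight $\gamma\ge1$ and a tolerance $\varepsilon\in(0,1]$, and define

$$
S=5K^4e^{2K}\gamma,\qquad
\tilde\varepsilon=\varepsilon\log\frac{3(p+1)S}{\varepsilon},\qquad
\delta=\frac{2\tilde\varepsilon}{\gamma}.
$$

Let $\pi$ be the uniform probability measure on $\mathcal A=\{0,\dots,p\}\times[0,1]$. For $\alpha=(i,\tau)$, let $c_\alpha(u)$ be entry $i$, counted from zero, of the list

$$
0,\qquad g(x(\tau))+\delta,\qquad P(x(1))+\delta,\qquad Q(x(1)),\qquad -Q(x(1)).
$$

Thus every inequality is tightened by $\delta$. The largest violation is $w(u)=\max_\alpha c_\alpha(u)\ge0$. We replace the penalized cost $J+\gamma w$ by

$$
J(u)+\varepsilon\log\int_{\mathcal A}e^{\gamma c_\alpha(u)/\varepsilon}\,\mathrm d\pi(\alpha).\tag{2}
$$

The path constraints enter (2) only through one auxiliary state, whose derivative is $\sum_i e^{\gamma(g_i(x)+\delta)/\varepsilon}$. The gradient of (2) therefore requires one forward integration and one adjoint integration. We call this a *simulation*. Integrations and convex subproblem solutions are taken to be exact.

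### 2.4 Main Result

Let $\Delta$ be the value of $J+\gamma w$ at the initial guess minus its infimum over $\mathcal Z$, both computed with $\delta=0$.

**Theorem 2.** *Under Assumption 1, from any initial guess in $\mathcal Z$, Algorithm 1 stops after at most*

$$
C\,S\sqrt{\min\{n_u,p\}}\;\frac{\Delta+\tilde\varepsilon}{\varepsilon^2}\tag{3}
$$

*simulations and convex subproblems, where $C$ is an absolute constant.*

*(i) The returned control $u\in\mathcal Z$ and the measure $\mathrm d\lambda\propto e^{\gamma c_\alpha(u)/\varepsilon}\mathrm d\pi$ of total mass $\gamma$ satisfy*

$$
\operatorname{dist}\Big(0,\ \nabla J(u)+\int\nabla c_\alpha(u)\,\mathrm d\lambda+\mathcal N_{\mathcal Z}(u)\Big)\le\varepsilon,
\qquad
\int\big(w(u)-c_\alpha(u)\big)\,\mathrm d\lambda\le\tilde\varepsilon.\tag{4}
$$

*(ii) Suppose that, for some $\sigma>0$, there is a step $d$ with*

$$
u+d\in\mathcal Z,\qquad\|d\|\le w(u)/\sigma,\qquad c_\alpha(u)+\langle\nabla c_\alpha(u),d\rangle\le0\quad\text{for all }\alpha,\tag{5}
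$$

*and that $\gamma\ge2(K^2e^K+1)/\sigma$. Then $g(x(\tau))\le0$ for every $\tau\in[0,1]$, $P(x(1))\le0$, and $\|Q(x(1))\|_\infty\le\delta$. Moreover, the slacks of the original inequalities have $\lambda$-integral at most $3\tilde\varepsilon$.*

Under (ii), $u$ is an approximate Karush–Kuhn–Tucker point of (1) with no inter-sample violation. Condition (5) says that the linearized constraints can be met by a step proportional to the current violation. It excludes infeasible stationary points of the violation and is needed only at the returned control.

For fixed $K$, $\gamma$, $p$, and $\Delta$, making all residuals smaller than a common tolerance $\varepsilon'$ takes $O(\varepsilon'^{-2}\log^2(1/\varepsilon'))$ simulations.

## 3 Variable-Metric Method for Numerical Optimization

### 3.1 Normalized Problem

We first study the minimization over $\mathcal Z$ of

$$
\Theta(z)=\varphi(z)+\max_{\alpha\in\mathcal A}h_\alpha(z),
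$$

where $\Theta$ is bounded below. The functions $\varphi$ and $h_\alpha$ are continuously differentiable, and $\nabla h_\alpha(z)$ is continuous in $\alpha$. On $\mathcal Z$ we assume that:

- $\nabla\varphi$ and $\nabla h_\alpha$ are $1$-Lipschitz;
- $\|\nabla h_\alpha\|\le1$;
- $h_{(i,\tau)}(z)$ is $1$-Lipschitz in $\tau$.

The following quantity controls the cost of the method. Let $\kappa$ be a number such that, for every $z\in\mathcal Z$ and every finitely supported measure $\nu\ge0$ on $\mathcal A$,

$$
\int\Big\langle\nabla h_\alpha,\Big(I+\int\nabla h_\beta\nabla h_\beta^\top\,\mathrm d\nu(\beta)\Big)^{-1}\nabla h_\alpha\Big\rangle^{2}\mathrm d\nu(\alpha)\le\kappa,\tag{6}
$$

with all gradients evaluated at $z$. The inequality then holds for all finite measures, since $\alpha\mapsto\nabla h_\alpha$ is a uniform limit of functions taking finitely many of its values.

The inner product in (6) is at most $1$ and has integral at most $\dim V$, so $\kappa=\dim V$ is always admissible. Section 5 gives a value independent of $V$.

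For $\eta\in(0,1]$, define

$$
F(z)=\varphi(z)+\eta\log\int e^{h_\alpha(z)/\eta}\,\mathrm d\pi,\qquad
\Lambda=\log\frac{3(p+1)}{\eta}.
$$

Let $\mu_z$ be the probability measure proportional to $e^{h_\alpha(z)/\eta}\,\mathrm d\pi$. Then $\nabla F=\nabla\varphi+\int\nabla h_\alpha\,\mathrm d\mu_z$.

**Lemma 3.** *On $\mathcal Z$, we have $F\le\Theta\le F+\eta\Lambda$ and $\int(\max_\beta h_\beta-h_\alpha)\,\mathrm d\mu_z\le\eta\Lambda$.*

*Proof.* The bound $F\le\Theta$ is immediate. A maximizing index has an interval of length $1/2$ on one side of it. Hence

$$
\int e^{(h_\alpha-\max h)/\eta}\,\mathrm d\pi\ge\frac1{p+1}\int_0^{1/2}e^{-t/\eta}\,\mathrm dt\ge e^{-\Lambda},
$$

which gives $\Theta\le F+\eta\Lambda$. Finally,

$$
\int h_\alpha\,\mathrm d\mu_z=F-\varphi+\eta\int\log\frac{\mathrm d\mu_z}{\mathrm d\pi}\,\mathrm d\mu_z\ge F-\varphi,
$$

because relative entropy is nonnegative. ∎

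### 3.2 Algorithm

The method proceeds in *phases*. Each phase has a fixed center $\bar z$ and uses

$$
\bar F(z)=F(z)+50\|z-\bar z\|^2,\qquad
D(z)=\langle\nabla\bar F(z)-\nabla\bar F(\bar z),\,z-\bar z\rangle.
$$

The metric $W$ is carried over from one phase to the next.

**Algorithm 1.** Set $r=\eta/50$ and $W=100I$, and let $\bar z$ be the initial guess $z_1$. Each phase begins at Step 1 with $z=\bar z$ and $j=0$.

1. Solve the convex subproblem
$$
d=\operatorname*{argmin}_{d':\,z+d'\in\mathcal Z}\ \langle\nabla\bar F(z),d'\rangle+\tfrac12\|d'\|_W^2 .
$$
2. Set $s=\theta d$, where $\theta=\min\{1,\ r/\max(\|d\|_W,10\|d\|)\}$, with $\theta=1$ if $d=0$.
3. Compute $y=\nabla\bar F(z+s)-\nabla\bar F(z)$, $a=y+Ws$, and $b=y-Ws$.
4. If $9\|b\|_{W^{-1}}>\|a\|_{W^{-1}}$, *reject* the step, set
$$
W\leftarrow W+\frac{ab^\top+ba^\top}{4\|a\|_{W^{-1}}^2},\tag{7}
$$
and go to Step 1.
5. Otherwise *accept* the step: set $z\leftarrow z+s$ and $j\leftarrow j+1$. Then apply the first of these rules that fits.
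   - (a) If $\theta<1$, begin a new phase with center $z$.
   - (b) If $D(z)\ge(1-2^{-j})r^2$, begin a new phase with center $(z+\bar z)/2$.
   - (c) If $\|b\|\le r$, return $z$.
   - (d) Go to Step 1.

**Theorem 4.** *Under the assumptions of Section 3.1, Algorithm 1 returns a point $z\in\mathcal Z$ with*

$$
\operatorname{dist}\big(0,\nabla F(z)+\mathcal N_{\mathcal Z}(z)\big)\le\eta .
$$

*For an absolute constant $C$, the number of gradient evaluations and convex subproblems is at most*

$$
C(1+\sqrt\kappa)\,\frac{\Theta(z_1)-\inf_{\mathcal Z}\Theta+\eta\Lambda}{\eta^2}.
$$

## 4 Convergence Analysis

The analysis compares $W$ with a matrix that the algorithm never forms:

$$
M(z)=100I+H(z),\qquad H(z)=\frac1\eta\operatorname{Cov}_{\mu_z}\big(\nabla h_\alpha(z)\big).
$$

Note that $10\|d\|\le\|d\|_{M(z)}$. We measure the mismatch by

$$
\Psi(W,M)=\log\det\frac{W+M}{2}-\frac12\log\det W-\frac12\log\det M,
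$$

which is nonnegative by concavity of $\log\det$. We will show that each rejection lowers $\Psi$ by a constant, while each change of center raises it by $O(1+\sqrt\kappa)$.

### 4.1 Local Curvature

**Lemma 5.** *Let $\bar z\in\mathcal Z$, $M=M(\bar z)$, and $\mathcal B=\{z\in\mathcal Z:\|z-\bar z\|\le\eta/200\}$. Then*

$$
e^{-1/50}M\preceq M(z)\preceq e^{1/50}M\qquad\text{for }z\in\mathcal B .
$$

*Moreover, whenever $z$ and $z+s$ lie in $\mathcal B$,*

$$
\|\nabla\bar F(z+s)-\nabla\bar F(z)-Ms\|_{M^{-1}}\le\tfrac1{24}\|s\|_M.\tag{8}
$$

*Proof.* Take $z,z'\in\mathcal Z$ and put $t=\|z-z'\|/\eta$. Then $\mathrm d\mu_{z'}/\mathrm d\mu_z\le e^{2t}$, so a standard deviation under $\mu_{z'}$ is at most $e^t$ times the one under $\mu_z$. Each $\nabla h_\alpha$ changes by at most $t\eta$. Therefore

$$
\|d\|_{H(z')}\le e^t\|d\|_{H(z)}+t\|d\|,
$$

and so $\|d\|_{M(z')}\le e^{2t}\|d\|_{M(z)}$. Exchanging $z$ and $z'$ gives the first claim.

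For the second, the map $t\mapsto\nabla\bar F(z+ts)$ is Lipschitz on $[0,1]$. In its derivative, the variation of $\mu$ and the quadratic term together contribute $M(z+ts)s$. The variations of $\nabla\varphi$ and $\nabla h_\alpha$ contribute a vector of norm at most $2\|s\|$. Integrating bounds the left side of (8) by

$$
\big(e^{1/50}-1+\tfrac2{100}\big)\|s\|_M\le\tfrac1{24}\|s\|_M.\qquad∎
$$

In particular, on $\mathcal B$ the function $\bar F$ is $\tfrac{23}{24}$-strongly convex and $\tfrac{25}{24}$-smooth in the norm $\|\cdot\|_M$.

### 4.2 Effect of a Rejected Step

**Lemma 6.** *Suppose that $W\succ0$, that $\|y-Ms\|_{M^{-1}}\le\|s\|_M/24$, and that the step is rejected. Then the matrix $W'$ produced by (7) satisfies*

$$
\tfrac12W\preceq W'\preceq\tfrac32W,\qquad\Psi(W',M)\le\Psi(W,M)-\tfrac1{1296}.
$$

*Proof.* The statement is invariant under linear changes of coordinates, so take $W=I$. A rejected step is nonzero, and

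$$
\|a\|^2-\|b\|^2=4\langle s,y\rangle\ge\tfrac{23}{6}\|s\|_M^2>0 .
$$

Thus $\beta=\|b\|/\|a\|$ lies in $(1/9,1)$. The matrix $X=W'-I$ satisfies $\|X\|_{\rm F}\le\beta/2$, which proves the first claim.

Put $\zeta=y-Ms$ and $G=(I+M)^{-1}-\tfrac12I$. Since $a=(I+M)s+\zeta$,

$$
Ga=-\tfrac12b+(I+M)^{-1}\zeta .
$$

The last term is small:

$$
\|(I+M)^{-1}\zeta\|\le\tfrac12\|\zeta\|_{M^{-1}}\le\tfrac1{48}\|s\|_M\le\tfrac1{72}\|a\|.
$$

Consequently,

$$
\operatorname{tr}(GX)=\frac{\langle b,Ga\rangle}{2\|a\|^2}\le-\frac{\beta^2}{4}+\frac{\beta}{144}.
$$

Concavity of $\log\det$, together with $-\log(1+t)\le-t+t^2$ for $|t|\le1/2$, now gives

$$
\Psi(I+X,M)-\Psi(I,M)\le\operatorname{tr}(GX)+\tfrac12\|X\|_{\rm F}^2\le-\frac{\beta^2}{8}+\frac{\beta}{144}\le-\frac{\beta^2}{16}\le-\frac1{1296}.\qquad∎
$$

### 4.3 Drift of the Curvature

Lemma 5 alone would allow $\Psi$ to change in proportion to the number of stiff directions. The next lemma removes that factor.

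**Lemma 7.** *Let $z,z'\in\mathcal Z$ satisfy $\|z'-z\|_{M(z)}\le\eta/20$. Then, for every $W\succ0$,*

$$
\Psi(W,M(z'))\le\Psi(W,M(z))+9(1+\sqrt\kappa).
$$

*Proof.* Write $s=z'-z$ and $M=M(z)$. Assuming only $\|s\|_M\le\eta$, we will construct $E\succeq0$ with

$$
M(z')\preceq M+E,\qquad\operatorname{tr}(M^{-1}E)\le6(1+\sqrt\kappa).\tag{9}
$$

Define

$$
\nu=\frac{\mu_z}{\eta},\qquad m=\int\nabla h_\alpha(z)\,\mathrm d\mu_z,\qquad v_\alpha=\nabla h_\alpha(z)-m,\qquad\ell_\alpha=\langle v_\alpha,M^{-1}v_\alpha\rangle .
$$

Then $\|v_\alpha\|\le2$ and $H(z)=\int v_\alpha v_\alpha^\top\,\mathrm d\nu$.

*Step 1: the bound $\|\ell\|_{L^2(\nu)}\le1+\sqrt\kappa$.* If $m=0$, this follows from (6). Otherwise, choose $d_0$ that is $M$-orthogonal to the hyperplane $m^\perp$ and has $\|d_0\|_M=1$. Then

$$
\ell_\alpha=\max_{d\perp m}\big\{2\langle v_\alpha,d\rangle-\|d\|_M^2\big\}+\langle v_\alpha,d_0\rangle^2 .
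$$

For $d\perp m$ we have $\langle v_\beta,d\rangle=\langle\nabla h_\beta,d\rangle$ for all $\beta$. Hence the first term is at most the inner product in (6), and its $L^2(\nu)$ norm is at most $\sqrt\kappa$. The second term is at most $1$ pointwise and has $\nu$-integral at most $1$. Its $L^2(\nu)$ norm is therefore at most $1$.

*Step 2: the change of measure.* Let

$$
\omega=\frac{\mathrm d\mu_{z'}}{\mathrm d\mu_z},\qquad q_\alpha=\frac{|\langle v_\alpha,s\rangle|+\|s\|^2}{\eta}.
$$

Since $\|s\|\le\eta/10$, we have $q\le0.21$. Jensen's inequality and Taylor's formula give

$$
\eta\log\omega_\alpha\le h_\alpha(z')-h_\alpha(z)-\int\big(h_\beta(z')-h_\beta(z)\big)\,\mathrm d\mu_z(\beta)\le\eta q_\alpha .
$$

Thus $\omega\le1+2q$. Also,

$$
\|q\|_{L^2(\nu)}\le\frac{\|s\|_{H(z)}+\eta^{-1/2}\|s\|^2}{\eta}\le1.01 .
$$

*Step 3: construction of $E$.* Put $\zeta_\alpha=\nabla h_\alpha(z')-\nabla h_\alpha(z)$, so that $\|\zeta_\alpha\|\le\eta/10$. A covariance is dominated by the second moment about any point, in particular about $m$. Hence

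$$
H(z')\preceq\int(v+\zeta)(v+\zeta)^\top\omega\,\mathrm d\nu
\preceq(1+\eta)\int vv^\top\omega\,\mathrm d\nu+\frac2\eta\int\zeta\zeta^\top\omega\,\mathrm d\nu .
$$

Since $(1+\eta)\omega\le1+\eta+4q$, the first part of (9) holds with

$$
E=\int(\eta+4q)\,vv^\top\mathrm d\nu+\frac2\eta\int\zeta\zeta^\top\omega\,\mathrm d\nu .
$$

Both $\nu$ and $\omega\nu$ have mass $1/\eta$. The Cauchy–Schwarz inequality therefore gives

$$
\operatorname{tr}(M^{-1}E)\le(\sqrt\eta+4.04)\,\|\ell\|_{L^2(\nu)}+2\cdot10^{-4}\le6(1+\sqrt\kappa).
$$

*Step 4: the change of $\Psi$.* Under the hypothesis of the lemma, Lemma 5 gives $\|s\|_{M(z')}\le\eta$. So (9) also holds with $z$ and $z'$ exchanged, for some matrix $E'$. Monotonicity and concavity of $\log\det$ yield

$$
\Psi(W,M(z'))-\Psi(W,M)\le\operatorname{tr}\big((W+M)^{-1}E\big)+\tfrac12\operatorname{tr}\big(M(z')^{-1}E'\big)\le9(1+\sqrt\kappa).\qquad∎
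$$

### 4.4 Iteration Count

Call a phase *completed* if it ends by rule (a) or (b).

**Lemma 8.** *All trial points of a phase lie in the set $\mathcal B$ of Lemma 5, and $W$ remains positive definite. Suppose a completed phase contains $R$ rejections and moves the center from $\bar z$ to $\bar z'$. Then it contains at most $4+R/2$ accepted steps, and*

$$
F(\bar z')\le F(\bar z)-r^2/20,\qquad\|\bar z'-\bar z\|_{M(\bar z)}\le\eta/20 .
$$

*Proof.* Write $M=M(\bar z)$.

*Location of the iterates.* We argue by induction. At Step 1 we have $z\in\mathcal B$ and $D(z)\le(1-2^{-j})r^2$. By (8),

$$
\|z-\bar z\|_M\le1.03\,r.\tag{10}
$$

Since $\|s\|\le r/10$, the trial point is within Euclidean distance $0.203\,r<\eta/200$ of $\bar z$. It lies in $\mathcal Z$ by convexity. Thus Lemmas 5 and 6 apply, and the induction continues.

*Descent.* For an accepted step,

$$
9\|b\|_{W^{-1}}\le\|a\|_{W^{-1}}\le2\|s\|_W+\|b\|_{W^{-1}} .
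$$

This gives $\|b\|_{W^{-1}}\le\|s\|_W/4$, and hence $\langle s,y\rangle\le\tfrac54\|s\|_W^2$. By (8),

$$
\|s\|_M^2\le\tfrac{30}{23}\|s\|_W^2,\qquad\text{so}\qquad\|s\|_M\le1.15\|s\|_W.\tag{11}
$$

Optimality in Step 1 gives $\langle\nabla\bar F(z),d\rangle\le-\|d\|_W^2$, and so $\langle\nabla\bar F(z),s\rangle\le-\|s\|_W^2$. Smoothness and (11) then yield

$$
\bar F(z+s)\le\bar F(z)-0.32\|s\|_W^2 .
$$

In particular, $\bar F$ never increases during a phase.

Under rule (a), $\max(\|s\|_W,10\|s\|)=r$. By (11), $\|s\|_W\ge r/1.15$, and the decrease exceeds $r^2/20$.

Under rule (b), $\|z-\bar z\|_M^2\ge\tfrac{24}{25}\cdot\tfrac{r^2}{2}$. Strong convexity gives

$$
\bar F\Big(\frac{z+\bar z}2\Big)\le\bar F(\bar z)-\frac{23}{24}\cdot\frac{\|z-\bar z\|_M^2}{8}\le\bar F(\bar z)-\frac{r^2}{20}.
$$

Since $F\le\bar F$ with equality at $\bar z$, the claimed decrease follows in both cases. By (10) and (11), every accepted point is within $M$-distance $2.18\,r<\eta/20$ of $\bar z$. The same therefore holds for $\bar z'$.

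*Number of accepted steps.* After an accepted step with $\theta=1$, the optimality condition in Step 1 shows that the new point $z$ satisfies

$$
b\in\nabla\bar F(z)+\mathcal N_{\mathcal Z}(z).\tag{12}
$$

If $d'$ solves a later subproblem at this point with metric $W'$, then

$$
\|d'\|_{W'}^2\le-\langle\nabla\bar F(z),d'\rangle\le-\langle b,d'\rangle,
$$

so $\|d'\|_{W'}\le\|b\|_{W'^{-1}}$. By Lemma 6, each intervening rejection enlarges the last norm by a factor of at most $\sqrt2$. The $j$th accepted step of the phase, measured in its own metric, therefore satisfies

$$
\|s\|_W\le4^{1-j}\,2^{R/2}\,r.\tag{13}
$$

This bound also holds in a phase that is not completed.

We claim that the last step of a completed phase satisfies $\|s\|_W\ge2^{-j-2}r$. Under rule (a) this was shown above. Under rule (b), the step from $z$ to $z+s$ raises $D$ by at least $2^{-j}r^2$. On the other hand,

$$
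\begin{aligned}
D(z+s)-D(z)&=\langle y,z+s-\bar z\rangle+\langle\nabla\bar F(z)-\nabla\bar F(\bar z),s\rangle\\
&\le\tfrac{25}{24}(2.18+1.03)\,r\,\|s\|_M\le4r\|s\|_W .
\end{aligned}
$$

This proves the claim. Combining it with (13) gives $j\le4+R/2$. ∎

*Proof of Theorem 4.* Consider any finite initial part of the run, with $N$ completed phases and $R$ rejections in total. Lemmas 3 and 8 give

$$
N\le\frac{20}{r^2}\Big(\Theta(z_1)-\inf_{\mathcal Z}\Theta+\eta\Lambda\Big).
$$

Since $\operatorname{tr}H\le1/\eta$, the initial potential satisfies

$$
\Psi(100I,M(z_1))\le\tfrac12\log\det\big(I+H(z_1)/100\big)\le\frac1{200\eta}.
$$

The potential is nonnegative, so Lemmas 6–8 imply

$$
R\le1296\Big(\frac1{200\eta}+9(1+\sqrt\kappa)N\Big).
$$

The completed phases contain at most $4N+R/2$ accepted steps. In the remaining phase, $\|W\|\le100(3/2)^R$ by Lemma 6. By (13), its $j$th accepted step has

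$$
\|b\|\le\|W\|^{1/2}\,\|s\|_W/4\le10\cdot2^R\,4^{-j}\,r .
$$

This is at most $r$ once $j\ge2+R/2$, so that phase contains at most $3+R/2$ accepted steps.

Counting the evaluations at the centers, the total number of gradient evaluations is at most $4+5N+2R$. There are fewer subproblems than evaluations. Since $\Lambda\ge1$, the algorithm stops within the stated bound.

At termination $D(z)<r^2$, so (10) holds at the returned point. By (12),

$$
\operatorname{dist}\big(0,\nabla F(z)+\mathcal N_{\mathcal Z}(z)\big)\le\|b\|+100\|z-\bar z\|\le11.3\,r\le\eta.\qquad∎
$$

## 5 Exploiting Causality

It remains to bound $\kappa$ for the constraints of (1). Let $\Pi_\tau$ be the orthogonal projection in $L^2$ that sets a control to zero after time $\tau$.

**Lemma 9.** *Let $Y$ be a Hilbert–Schmidt operator from a Hilbert space into $L^2$. For $k=1,\dots,n$, let $\nu_k>0$ and $v_k=\Pi_{\tau_k}Y\xi_k$ with $\|\xi_k\|\le1$. Then*

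$$
\sum_{k=1}^n\nu_k\Big\langle v_k,\Big(I+\sum_{i=1}^n\nu_iv_iv_i^\top\Big)^{-1}v_k\Big\rangle^2\le\|Y\|_{\rm F}^2 .
$$

*The same bound holds if every $v_k$ is replaced by its orthogonal projection onto $V$.*

*Proof.* Order the indices so that $\tau_1\le\dots\le\tau_n$. Define

$$
T_0=I,\qquad T_k=I+\sum_{i\le k}\nu_iv_iv_i^\top,\qquad d_k=T_k^{-1}v_k .
$$

The vector $d_k$ is a linear combination of $v_1,\dots,v_k$, so $\Pi_{\tau_k}d_k=d_k$. This is where causality enters. It follows that

$$
\langle v_k,T_n^{-1}v_k\rangle\le\langle v_k,d_k\rangle=\langle\xi_k,Y^\top d_k\rangle\le\|Y^\top d_k\|.
$$

The Sherman–Morrison formula gives

$$
T_{k-1}^{-1}-T_k^{-1}=\nu_k\big(1+\nu_k\langle v_k,T_{k-1}^{-1}v_k\rangle\big)\,d_kd_k^\top\succeq\nu_kd_kd_k^\top .
$$

Summing over $k$ yields $\sum_k\nu_kd_kd_k^\top\preceq I$. Therefore $\sum_k\nu_k\|Y^\top d_k\|^2\le\|Y\|_{\rm F}^2$.

For the last statement, note that

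$$
\langle v_k,T_n^{-1}v_k\rangle=\max_d\Big\{2\langle v_k,d\rangle-\|d\|^2-\sum_i\nu_i\langle v_i,d\rangle^2\Big\}.
$$

Projecting the vectors onto $V$ amounts to restricting this maximum to $d\in V$, which cannot increase it. ∎

The right side does not involve the weights $\nu_k$. This is why the stiffness $1/\eta$ disappears from the average cost of a phase.

**Lemma 10.** *Under Assumption 1, we have $\|\nabla J\|\le K^2e^K$. The functions $\varphi=J/S$ and $h_\alpha=\gamma c_\alpha/S$ satisfy the assumptions of Section 3.1 with $\kappa=\min\{n_u,p\}$.*

*Proof.* See Appendix A. ∎

*Proof of Theorem 2.* Run Algorithm 1 on the functions of Lemma 10 with $\eta=\varepsilon/S$. Then $SF$ is the function (2), $S\eta\Lambda=\tilde\varepsilon$, and $\lambda=\gamma\mu_u$.

The tightening raises $\gamma w$ by an amount between $0$ and $\gamma\delta=2\tilde\varepsilon$. Hence the initial gap of $S\Theta$ is at most $\Delta+2\tilde\varepsilon$. Theorem 4 and Lemma 3 now give (3) and (4).

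For part (ii), integrate the last inequality in (5) and use the second inequality in (4):

$$
\int\langle\nabla c_\alpha,d\rangle\,\mathrm d\lambda\le-\int c_\alpha\,\mathrm d\lambda\le-\gamma w+\tilde\varepsilon .
$$

Every element of $\mathcal N_{\mathcal Z}(u)$ has a nonpositive inner product with $d$. The first inequality in (4) therefore gives

$$
\int\langle\nabla c_\alpha,d\rangle\,\mathrm d\lambda\ge-(\|\nabla J\|+\varepsilon)\|d\|\ge-\gamma w/2 .
$$

Together these imply $w\le2\tilde\varepsilon/\gamma=\delta$. The inequalities were tightened by $\delta$, so the original ones hold exactly, and $\|Q(x(1))\|_\infty\le\delta$.

The slack of an original inequality is $\delta-c_\alpha\le\delta+(w-c_\alpha)$. The $\lambda$-integral of these slacks is thus at most $\gamma\delta+\tilde\varepsilon=3\tilde\varepsilon$. ∎

## 6 Optimality of the Rate

We use the lower bound of Carmon, Duchi, Hinder, and Sidford [3, Theorem 1], together with the gradient bound for their construction [3, Lemma 3]. It provides absolute constants $c_0>0$ and $K_0\ge1$ with the following property. For every sufficiently small $\varepsilon$ and every deterministic algorithm that starts at $0$ and queries values and gradients, there are a dimension $n$ and a smooth function $L:\mathbb R^n\to\mathbb R$ such that:

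- $L(0)-\inf L\le1$;
- $\nabla L$ is $1$-Lipschitz and bounded by $K_0$;
- $\|\nabla L\|>\varepsilon$ at each of the first $c_0\varepsilon^{-2}$ queries.

**Corollary 11.** *Consider the problems (1) that satisfy Assumption 1 with $K=K_0$, $p=\gamma=1$, and $\Delta\le1$, in arbitrary dimension. Every deterministic method that learns $L$ only through values and gradients at simulated terminal states needs $\Omega(\varepsilon^{-2})$ simulations in the worst case to achieve the first inequality in (4).*

*Proof.* Take $f(x,u)=u$, $x_{\rm i}=0$, and $g\equiv-1$. Let $\mathcal Z=V$ consist of the constant controls, and take the initial guess $0$. Then $J(u)=L(u)$, each simulation is one query of $L$, and the first inequality in (4) reads $\|\nabla L(u)\|\le\varepsilon$. Count the returned control as one further query and apply the cited bound. ∎

On this class, Theorem 2 and Corollary 11 show that the complexity of achieving (4) is $\Theta(\varepsilon^{-2})$. We do not claim that the factor $\sqrt{\min\{n_u,p\}}$ is necessary, or that the exponent is optimal when $n_u$ is fixed.

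## 7 Conclusions

Continuous-time state constraints can be handled through one integrated quantity and its gradient at the optimal rate of unconstrained smooth nonconvex optimization, with one logarithm in the complementarity residual. The bound is uniform over control grids. Under (5), a fixed penalty weight gives exact satisfaction of the state constraints.

The result counts simulations and convex subproblems. The arithmetic cost of a subproblem still depends on the grid, and the metric $W$ is generally dense. The constants have not been optimized, and no numerical experiments are reported. Natural next questions are a sparse multiple-shooting version, mixed constraints without rate limits, and the optimal rate for convex problems.

## Appendix A. Proof of Lemma 10

Put $S_0=S/\gamma=5K^4e^{2K}$. Along the trajectory generated by $u$, let $A=\partial f/\partial x$ and $B=\partial f/\partial u$. Let $\Phi$ be the transition matrix of $A$, so that $\|\Phi(\tau,t)\|\le e^K$ for all $\tau,t\in[0,1]$.

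Let $\psi$ be one of $L,g_i,P_j,\pm Q_l$. By the variational equation, the gradient of $u\mapsto\psi(x(\tau))$ is the projection onto $V$ of $\Pi_\tau Y_0\xi$, where

$$
(Y_0\xi)(t)=B(t)^\top\Phi(0,t)^\top\xi,\qquad\xi=\Phi(\tau,0)^\top\nabla\psi(x(\tau)).\tag{14}
$$

For the terminal functions, take $\tau=1$.

**Smoothness.** For $t\le\tau$, the function in (14) equals

$$
B(t)^\top\Phi(\tau,t)^\top\nabla\psi(x(\tau)).
$$

Hence the gradient has norm at most $K^2e^K$ and is continuous in $\tau$.

Let $u'$ be another control, and put $\varrho=\|u-u'\|$. Gronwall's inequality gives $\sup_t\|x(t)-x'(t)\|\le Ke^K\varrho$. The $L^2$ norms of $\|A-A'\|$ and $\|B-B'\|$ are therefore at most $2K^2e^K\varrho$. Variation of constants gives

$$
\|\Phi(\tau,t)-\Phi'(\tau,t)\|\le2K^2e^{2K}\varrho\qquad\text{for }t\le\tau .
$$

Changing the three factors one at a time bounds the difference of the gradients by

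$$
(2K^3+2K^4+K^3)e^{2K}\varrho\le S_0\varrho .
$$

Together with Assumption 1(b), this verifies the three normalization conditions of Section 3.1.

**The bound $\kappa\le n_u$.** In (14), $\|\xi\|\le Ke^K$, and

$$
\|Y_0\|_{\rm F}^2=\int_0^1\|\Phi(0,t)B(t)\|_{\rm F}^2\,\mathrm dt\le n_uK^2e^{2K}.
$$

Apply Lemma 9 with $Y=(Ke^K/S_0)\,Y_0$ and the vectors $\xi/(Ke^K)$. This operator satisfies $\|Y\|_{\rm F}^2\le n_u$.

**The bound $\kappa\le p$.** For $i=1,\dots,p$, let $\chi_i(\tau)=Y_0\xi/S_0$, where $\xi$ is the vector in (14) for the index $(i,\tau)$. For a terminal constraint this curve is constant.

We have $\|Y_0\|\le Ke^K$, and by Assumption 1(b) the vector $\xi$ is $2K^2e^K$-Lipschitz in $\tau$. Hence $\|\chi_i\|\le1/5$, and $\|\dot\chi_i\|\le2/5$ almost everywhere. On $(\mathbb R\times L^2[0,1])^p$, define

$$
Y\big((a_i,b_i)_{i=1}^p\big)=\sqrt2\sum_{i=1}^p\Big(a_i\chi_i(0)+\int_0^1b_i(t)\dot\chi_i(t)\,\mathrm dt\Big).
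$$

Then $\chi_i(\tau)$ is the image under $Y$ of the vector whose $i$th component is $(1,\mathbf 1_{[0,\tau]})/\sqrt2$ and whose other components vanish. That vector has norm at most $1$. Moreover,

$$
\|Y\|_{\rm F}^2=2\sum_{i=1}^p\Big(\|\chi_i(0)\|^2+\int_0^1\|\dot\chi_i(t)\|^2\,\mathrm dt\Big)\le p .
$$

The indices with $i=0$ have zero gradient in both representations. Lemma 9 therefore gives (6) with $\kappa=\min\{n_u,p\}$. ∎
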